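# The Exact Complexity of Containment and Equivalence for Conjunctive Queries with Disequations and Unions over ℕ[X] and Trio(X)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badia, Noguera, Petreni, Portone and Tannen placed containment and equivalence of conjunctive queries with disequations over the provenance semirings $\mathbb N[X]$ and $\mathrm{Trio}(X)$ in $\mathrm{coNP}^{\mathrm{PP}}$, and asked for the exact complexity. We determine it.

Containment over either semiring is $\mathrm{coNP}^{\mathrm{PP}}$-complete, already when each query has one disequation. It is also $\mathrm{coNP}^{\mathrm{PP}}$-complete for unions of two conjunctive queries with no negation of any kind. Neither number can be lowered on either side without putting the problem in NP. Equivalence of conjunctive queries with disequations is $\mathrm{C_=P}$-complete over both semirings and under bag semantics. These lower bounds use only Boolean queries over one binary relation.

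The completeness results extend to unions of safe queries with negated atoms, under provenance-tracking interpretations in the corresponding dual-indeterminate semirings and, for bag equivalence, under model-defining interpretations. With a fixed bound on the number of disequations per disjunct, these equivalence problems are complete for graph isomorphism.

**Keywords:** query containment, conjunctive queries, semiring semantics, provenance, counting hierarchy

## 1 Introduction

**Motivation.** Whether one query may replace another depends on what the answers record. Under set semantics, containment is NP-complete for conjunctive queries (CQs) [3] and for their unions (UCQs) [17]. Under bag semantics, CQ equivalence is complete for graph isomorphism (GI) [4], while two recent preprints prove CQ containment undecidable [5, 12]. Provenance polynomials also count derivations, but their containment problem is decidable. We determine the cost of deciding it.

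**Semiring Semantics.** Databases annotated in a commutative semiring were introduced in [10], with $\mathbb N[X]$ as the most informative provenance semiring. Its quotient $\mathrm{Trio}(X)$ keeps coefficients and forgets exponents. For both semirings, Green [9] proved CQ containment NP-complete and placed UCQ containment in PSPACE. Kostylev, Reutter and Salamon [13] lowered the latter bound to $\mathrm{coNP}^{\#\mathrm P}=\mathrm{coNP}^{\mathrm{PP}}$ for $\mathbb N[X]$. To our knowledge, the best lower bound has remained NP-hardness.

**Negative Information.** The work closest to ours is that of Badia, Noguera, Petreni, Portone and Tannen [1]. They allow disequations (CQ$^\neq$s), negated atoms (CQNs), or both (CQ$^\neq$Ns), interpreting negated atoms as Grädel and Tannen do [8]. For the semirings with idempotent addition that they study, they obtain completeness results.

For $\mathbb N[X]$, $\mathrm{Trio}(X)$ and their dual-indeterminate versions, they obtain only $\mathrm{coNP}^{\mathrm{PP}}$ upper bounds once disequations or unions are present. The same bound is the best recorded for bag equivalence of (U)CQ$^\neq$s, UCQNs and (U)CQ$^\neq$Ns [1, Tables 2–4]. They ask for the exact complexities [1, §9, question 2].

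**Contributions.** We settle all these cases. The four *counting semantics* are instances over $\mathbb N[X]$ or $\mathrm{Trio}(X)$, for queries without negated atoms, and provenance-tracking interpretations over $\mathbb N[X,\overline X]$ or $\mathrm{Trio}(X,\overline X)$. By *bag semantics* we mean model-defining interpretations over $\mathbb N$. As in [1], queries are safe and have no constants. We prove the following.

1. Under each counting semantics, containment of CQ$^\neq$s is $\mathrm{coNP}^{\mathrm{PP}}$-complete, even with one disequation per query (Theorem 5).
2. Under each counting semantics, containment of UCQs is $\mathrm{coNP}^{\mathrm{PP}}$-complete, even with two disjuncts per query (Theorem 11). Over $\mathbb N[X]$ and $\mathrm{Trio}(X)$, lowering the number in item 1 or item 2 on either side gives a problem in NP (Proposition 12).
3. Under each counting semantics and under bag semantics, equivalence of CQ$^\neq$s is $\mathrm{C_=P}$-complete (Theorem 8). Since $\mathrm{C_=P}\subseteq\mathrm{PP}$, this moves the upper bound from the second level of the counting hierarchy to the first.
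4. Items 1 and 3 remain true when unions and negated atoms are allowed. Equivalence becomes GI-complete when the number of disequations per disjunct is bounded, and in particular for UCQNs (Theorems 13 and 14).

**Table 1.** Complexity under the counting semantics. The equivalence columns also hold under bag semantics.

| Queries | Containment [1] | Containment, here | Equivalence [1] | Equivalence, here |
|---|---|---|---|---|
| UCQs | in $\mathrm{coNP}^{\mathrm{PP}}$ | $\mathrm{coNP}^{\mathrm{PP}}$-c | GI-c | (already known) |
| UCQNs | in $\mathrm{coNP}^{\mathrm{PP}}$ | $\mathrm{coNP}^{\mathrm{PP}}$-c | in $\mathrm{coNP}^{\mathrm{PP}}$ | GI-c |
| (U)CQ$^\neq$s, (U)CQ$^\neq$Ns | in $\mathrm{coNP}^{\mathrm{PP}}$ | $\mathrm{coNP}^{\mathrm{PP}}$-c | in $\mathrm{coNP}^{\mathrm{PP}}$ | $\mathrm{C_=P}$-c |

Several ingredients have precedents. We take the representation of gates by truth tables with filler atoms from the $\mathbb B[X]$ lower bound of [1]. Multiplying counts by constants, and imitating a union inside one query, are ideas used for bag containment in [15, 16]. Our equivalence reduction uses the twist of Cai, Fürer and Immerman [2], and the classical correspondence between matchings of a triangle-free graph and colourings of its complement [6].

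The main new ingredients are a rotation argument that needs only one disequation per query (Lemma 7), and a pair of formulas that differ only when their two arguments are equal (Lemma 9).

## 2 Preliminaries

### 2.1 Queries and their semiring semantics

We follow the definitions of [1, §2]. The semiring $\mathbb N[X]$ consists of the polynomials with natural coefficients in a countably infinite set $X$ of *tokens*. Imposing $x^2=x$ for every token gives $\mathrm{Trio}(X)$. The semirings $\mathbb N[X,\overline X]$ and $\mathrm{Trio}(X,\overline X)$ have a further token $\overline x$ for each $x\in X$, with $x\overline x=0$. All four are ordered coefficientwise, and their operations are monotone.

A CQ$^\neq$N is an existentially quantified conjunction of relational literals, equations and disequations. Literals may be repeated. *Safety* means that every variable occurs in a positive relational atom. The tuple of free variables is the *head*, and a query with empty head is *Boolean*. A union is a finite list of such queries.

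We eliminate equations by substitution, so a head may repeat a variable. As in [1], we assume that no disequation $x\ne x$ results. When formulas are conjoined, their bound variables are always renamed apart.

An *interpretation* $\pi$ assigns semiring values to the ground literals over a finite domain. An *instance* assigns values to the positive ground atoms, or *facts*, with finite support. An interpretation is *model-defining* (md) if exactly one of each fact and its negation has value $0$. It is *provenance-tracking* (pt) if facts have values in $X\cup\{0,1\}$ and negated facts have values in $\overline X\cup\{0,1\}$. As in [1], the tokens of a fact and of its negation need not be complementary.

An assignment to the variables of a disjunct is *proper* if it satisfies the disequations. Its *image* is the multiset of ground literals obtained from the body. The value $\pi[\![Q(\vec d)]\!]$ is the sum, over all disjuncts and all proper assignments sending the head to $\vec d$, of the product of the values in the image.

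Containment of $P$ in $Q$ means that $\pi[\![P(\vec d)]\!]\le\pi[\![Q(\vec d)]\!]$ for all $\vec d$ and all $\pi$ of the semantics in question. Equivalence means containment in both directions. We use the following upper bounds.

**Theorem 1** ([1, §4.1 and §8.1]). *Containment of UCQ$^\neq$s over $\mathbb N[X]$ and $\mathrm{Trio}(X)$ is in $\mathrm{coNP}^{\mathrm{PP}}$. So is containment of UCQ$^\neq$Ns under pt interpretations over $\mathbb N[X,\overline X]$ and $\mathrm{Trio}(X,\overline X)$.*

### 2.2 Coefficients

**Definition 2.** For a finite multiset $T$ of ground literals, let $[T]Q(\vec d)$ be the number of pairs consisting of a disjunct of $Q$ and a proper assignment with head value $\vec d$ and image $T$. Write $P\preceq Q$ if $[T]P(\vec d)\le[T]Q(\vec d)$ for all $T$ and $\vec d$. Write $P\approx Q$ if equality always holds.

Grouping assignments by their images gives

$$\pi[\![Q(\vec d)]\!]=\sum_T\ [T]Q(\vec d)\prod_{L\in T}\pi(L).\tag{1}$$

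The next lemma is standard (cf. [9]).

**Lemma 3.** *Let $P$ and $Q$ be UCQ$^\neq$s. Then $P\preceq Q$ if and only if $P$ is contained in $Q$ over $\mathbb N[X]$. Moreover, over each of $\mathbb N$, $\mathbb N[X]$ and $\mathrm{Trio}(X)$, the queries are equivalent if and only if $P\approx Q$.*

*Proof.* The conditions on coefficients are sufficient by (1). Conversely, annotate all facts over a finite domain with distinct tokens. The numbers $[T]Q(\vec d)$ are then the coefficients of the polynomial (1), which proves the first claim. Both $\mathbb N[X]$ and $\mathrm{Trio}(X)$ contain $\mathbb N$, and polynomials that agree at all natural arguments have the same coefficients. This proves the second. ∎

### 2.3 Counting classes

All reductions are polynomial-time many-one reductions. Circuits have binary NAND gates, and their *wires* are their inputs and gates.

For a circuit $C(\vec x,\vec y)$, let $p_C(\xi)$ be the fraction of assignments $\eta$ to $\vec y$ with $C(\xi,\eta)=1$. Deciding whether some $\xi$ has $p_C(\xi)>1/2$ is the $\mathrm{NP}^{\mathrm{PP}}$-complete problem E-MAJSAT [14, 18, 19]. Call $C$ a *minority circuit* if $p_C(\xi)\le1/2$ for all $\xi$. Recognizing minority circuits is thus $\mathrm{coNP}^{\mathrm{PP}}$-complete.

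A GapP function is a difference of two $\#\mathrm P$ functions, and $\mathrm{C_=P}$ is the class of zero sets of GapP functions [7]. A circuit is *balanced* if it accepts exactly half of its inputs. Recognizing balanced circuits is $\mathrm{C_=P}$-hard. Indeed, two circuits $C_1,C_2$ on the same inputs accept equally many of them exactly when the circuit that selects between $C_1$ and $\neg C_2$ by one extra input is balanced.

### 2.4 One binary relation

The following lemma lets us work with coefficients and with arbitrary schemas. Its proof, in Appendix A, uses the standard replacement of atoms by rigid digraphs (cf. [11]).

**Lemma 4.** *Let $P,Q$ be Boolean UCQ$^\neq$s all of whose disjuncts have the same number of relational atom occurrences. In polynomial time one can compute Boolean UCQ$^\neq$s $\widehat P,\widehat Q$ with the following properties.*

1. *They use one binary relation symbol and have no repeated relational atoms. They have the same numbers of disjuncts and the same disequations as $P$ and $Q$, respectively.*
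2. *Under each counting semantics, $\widehat P$ is contained in $\widehat Q$ if and only if $P\preceq Q$.*
3. *Under each counting semantics and under bag semantics, $\widehat P$ and $\widehat Q$ are equivalent if and only if $P\approx Q$.*

## 3 Conjunctive queries with disequations (CQ$^\neq$s)

### 3.1 Containment of CQ$^\neq$s

**Theorem 5.** *Under each counting semantics, containment of CQ$^\neq$s is $\mathrm{coNP}^{\mathrm{PP}}$-complete. Hardness holds for Boolean queries over one binary relation, with no repeated atoms and exactly one disequation each.*

We first express the minority property as an inequality between a sum of CQs and a single CQ. From now on, $0$, $1$ and $2$ also name distinct domain elements.

**Lemma 6.** *From a circuit $C(\vec x,\vec y)$ one can compute in polynomial time CQs $B(a,b)$ and $B_0(a,b),\dots,B_{n-1}(a,b)$ such that:*

1. *$B$ contains the atom $Z(a,b)$ and no other atom with the symbol $Z$;*
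2. *each $B_j$ is obtained from $B$ by substituting $a$ or $b$ for some bound variables;*
3. *$C$ is a minority circuit if and only if*

$$\sum_{j<n}[T]B_j(0,1)\le[T]B(0,1)\quad\text{for every }T.\tag{2}$$

*Proof.* Let $C$ have $m$ wires, of which $g$ are gates, and let $o$ be its output wire. We use each wire $w$ as a variable. We also give it its own relation symbol $R_w$, a *block* of atoms, and one or two *correct tables*.

- If $w$ is in $\vec x$, its block is $R_w(w)$. Its correct tables are $\{R_w(0)\}$ and $\{R_w(1)\}$.
- If $w$ is in $\vec y$, its block is $R_w(w)\wedge R_w(w')$ with $w'$ fresh. Its correct table is $\{R_w(0),R_w(1)\}$.
- If $w$ is a gate with inputs $w_1,w_2$, its block consists of $R_w(w_1,w_2,w)$ and three filler $R_w$-atoms on nine fresh variables. Its correct table consists of the four rows of the NAND truth table, once each.

Let $G(a,b)$ be the conjunction of $Z(a,b)$ and all blocks, with every variable except $a,b$ quantified.

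A *pattern* of $w$ is a map from the variables of its block to $\{0,1\}$ under which the image of the block is a correct table. Each wire has at most 24 patterns. Let $\mathcal R$ list the patterns of all wires, followed by the map $o\mapsto1$.

For $\rho\in\mathcal R$, obtain $G^\rho$ by substituting, throughout $G$, the variable $a$ for the variables that $\rho$ sends to $0$, and $b$ for those it sends to $1$. Then $[T]G^\rho(0,1)$ counts the assignments of $G$ that have head value $(0,1)$, have image $T$, and extend $\rho$. Put

$$\Sigma(T)=\sum_{\rho\in\mathcal R}[T]G^\rho(0,1).$$

Let $\kappa(T)$ be the number of wires $w$ for which the $R_w$-facts of $T$ form a correct table. An assignment with image $T$ extends exactly one pattern of each such wire, and no pattern of any other wire. It is therefore counted $\kappa(T)+1$ times in $\Sigma(T)$ if it sends $o$ to $1$, and $\kappa(T)$ times otherwise. Hence

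$$\Sigma(T)\le m\cdot[T]G(0,1)\qquad\text{if }\kappa(T)<m\text{ or }[T]G(0,1)=0.$$

Every other $T$ consists of $Z(0,1)$ and one correct table per wire. There is one such multiset $T_\xi$ for each assignment $\xi$ to $\vec x$. An assignment with image $T_\xi$ gives $\vec x$ the values $\xi$, gives $\vec y$ Boolean values $\eta$, and evaluates every gate correctly. Each $\eta$ arises from exactly $6^g$ assignments, since the fillers of a gate list the other three rows in any order. Therefore

$$\Sigma(T_\xi)=\bigl(m+p_C(\xi)\bigr)\cdot[T_\xi]G(0,1),\qquad [T_\xi]G(0,1)>0.$$

It follows that $C$ is a minority circuit if and only if

$$2\,\Sigma(T)\le(2m+1)\cdot[T]G(0,1)\quad\text{for every }T.\tag{3}$$

It remains to realize the two constant factors. With a new unary symbol $F$, let

$$B(a,b)=G(a,b)\wedge\exists f_0\dots f_{2m}\bigwedge_{i=0}^{2m}F(f_i).$$

Let $B^\rho$ be the conjunction of $G^\rho$, the atom $F(b)$, and $2m$ copies of $F(a)$. Let $B_0,\dots,B_{n-1}$ list every $B^\rho$ twice. Items 1 and 2 hold by construction.

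The left side of (2) vanishes unless the $F$-facts of the multiset are one copy of $F(1)$ and $2m$ copies of $F(0)$. Exactly $2m+1$ assignments to the $f_i$ produce these facts. For such multisets, (2) is precisely (3) for the remaining facts. This proves item 3. ∎

We now turn the sum in (2) into a single query. We arrange $2n$ copies of $B$ on a cycle and specialize the first $n$ of them. Rotating the cycle produces the sum.

**Lemma 7.** *From the queries of Lemma 6 one can compute in polynomial time Boolean CQ$^\neq$s $P,Q$, with one disequation each and equally many relational atom occurrences, such that $P\preceq Q$ if and only if (2) holds.*

*Proof.* Write $B(s;a,b)$ for the result of adding $s$ as a new first argument to every atom of $B(a,b)$, and similarly for $B_j$. Take indices modulo $2n$, and let $S$ be a new binary symbol. Define

$$P=\exists\vec s\,\vec a\ \Bigl(\bigwedge_{i<2n}S(s_i,s_{i+1})\wedge\bigwedge_{i<n}B_i(s_i;a_i,a_{i+1})\wedge\bigwedge_{n\le i<2n}B(s_i;a_i,a_{i+1})\wedge a_0\ne a_n\Bigr),$$

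$$Q=\exists\vec s\,\vec a\ \Bigl(\bigwedge_{i<2n}S(s_i,s_{i+1})\wedge\bigwedge_{i<2n}B(s_i;a_i,a_{i+1})\wedge a_0\ne a_1\Bigr).$$

*Suppose that (2) holds.* Fix an $\mathbb N[X]$-instance. For an assignment $v$ to $\vec s,\vec a$, let $\sigma(v)$ be the product of the values of the $S$-atoms. Let $\beta^i(v)$ and $\beta^i_j(v)$ be the values under $v$ of $B(s_i;a_i,a_{i+1})$ and $B_j(s_i;a_i,a_{i+1})$.

By item 2 of Lemma 6, $\beta^i_j(v)$ is a subsum of $\beta^i(v)$, so $\beta^i_j(v)\le\beta^i(v)$. By renaming elements, (2) holds with any two distinct elements in place of $0,1$. Applying (1) to the facts with first argument $v(s_0)$ gives

$$\sum_{j<n}\beta^0_j(v)\le\beta^0(v)\qquad\text{whenever }v(a_0)\ne v(a_1).$$

If $v(a_0)\neq v(a_n)$, then $v(a_j)\ne v(a_{j+1})$ for some $j<n$. Consequently,

$$\begin{aligned}
[\![P]\!]&\le\sum_{j<n}\ \sum_{v:\,v(a_j)\ne v(a_{j+1})}\sigma(v)\,\beta^j_j(v)\prod_{i\ne j}\beta^i(v)\\
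&=\sum_{v:\,v(a_0)\ne v(a_1)}\sigma(v)\Bigl(\sum_{j<n}\beta^0_j(v)\Bigr)\prod_{i\ne0}\beta^i(v)\ \le\ [\![Q]\!].
\end{aligned}$$

The equality is obtained by rotating the indices of $\vec s,\vec a$ by $j$ in the $j$th sum, which leaves $\sigma$ unchanged. Lemma 3 now gives $P\preceq Q$.

*Suppose that (2) fails at $T_0$.* Put $\mu=[T_0]B(0,1)$ and $\mu_j=[T_0]B_j(0,1)$. Then $\sum_j\mu_j>\mu$ and each $\mu_j\le\mu$, so $\mu>0$.

Let $T_n$ be $T_0$ with the elements $0$ and $1$ exchanged. For $0<i<n$, let $T_i$ be the image of $B$ under the constant assignment $1$. For $n<i<2n$, let $T_i$ be its image under the constant assignment $0$. Choose distinct new elements $d_0,\dots,d_{2n-1}$. Let $T$ consist of the facts $S(d_i,d_{i+1})$ together with, for each $i$, the facts of $T_i$ with $d_i$ added as first argument.

An assignment of $P$ or $Q$ with image $T$ must send $s_i$ to $d_{i+r}$ for all $i$, for some rotation $r$. Since these values are distinct, the copy in position $i$ must have image $T_{i+r}$. For each $r$, the $Z$-facts determine the values of all the $a_i$, and do so consistently. The bound variables of different copies are then chosen independently.

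If $i+r\notin\{0,n\}$, the copy in position $i$ has exactly one choice, the constant one. Otherwise it has $\mu$ choices if it is a copy of $B$, and $\mu_j$ choices if it is a copy of $B_j$.

The disequation of $Q$ holds exactly for $r\in\{0,n\}$, so $[T]Q=2\mu^2$. For $P$, every $r$ has exactly one position $j<n$ with $j+r\in\{0,n\}$. The values along $a_0,\dots,a_n$ change only there, so $a_0\ne a_n$ holds. This rotation contributes $\mu_j\mu$, from positions $j$ and $j+n$. Each $j$ arises from two rotations. Hence

$$[T]P=2\mu\sum_{j<n}\mu_j>2\mu^2=[T]Q.\qquad∎$$

*Proof of Theorem 5.* Membership follows from Theorem 1. Lemmas 6, 7 and 4 reduce the recognition of minority circuits to containment of queries of the stated form. ∎

### 3.2 Equivalence of CQ$^\neq$s

**Theorem 8.** *Under each counting semantics and under bag semantics, equivalence of CQ$^\neq$s is $\mathrm{C_=P}$-complete. Hardness holds for Boolean queries over one binary relation with no repeated relational atoms.*

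The upper bound is proved in §5.2 for a larger class of queries. For the lower bound, the difficulty is that disequations cannot confine a variable to a given set of values. We shall instead make the unwanted assignments contribute equally to both queries.

The next lemma provides the tool. Its formulas have free variables that occur only in disequations. They will be used inside safe queries, and Definition 2 and (1) apply to them unchanged.

**Lemma 9.** *There are existentially quantified conjunctions $A(x,y)$ and $A'(x,y)$ of disequations and of twelve atoms $W(z)$, one for each bound variable $z$, such that:*

1. *if $d\ne d'$, then $[T]A(d,d')=[T]A'(d,d')$ for all $T$;*
2. *$[T]A(d,d)\le[T]A'(d,d)$ for all $T$, with equality if $W(d)\notin T$;*
3. *this inequality is strict if $T$ contains $W(d)$ once, another $W$-fact twice, and nine further $W$-facts once each, and nothing else;*
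4. *every injective assignment of the bound variables that avoids the values of $x$ and $y$ is proper.*

*Proof.* Let $H$ be the disjoint union of four paths $e_i-m_i-e'_i$, for $1\le i\le4$. For independent sets $U,U'$ of $H$, let $A_{U,U'}(x,y)$ have the vertices of $H$ as its bound variables. Its body consists of:

- $W(z)$ for every vertex $z$;
- $z\ne z'$ for all distinct non-adjacent vertices $z,z'$;
- $z\ne x$ for $z\notin U$, and $z\ne y$ for $z\notin U'$.

Put

$$A=A_{\{m_1,e_2,e_3\},\{m_1,e'_2,e_4\}},\qquad A'=A_{\{e_1,e_2,m_3\},\{e_1,m_2,e_3\}}.$$

Item 4 is immediate.

In a proper assignment, the bound variables that share a value form a clique of $H$, that is, a vertex or an edge. Since $U$ and $U'$ are independent, each of the values $d,d'$ of $x,y$ is taken by at most one bound variable. So we need only consider multisets $T$ of twelve $W$-facts in which $W(d)$ and $W(d')$ occur at most once, and the other facts at most twice.

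Suppose that $k$ of these other facts occur twice and $l$ occur once. Fix which variables take $d$ and $d'$, and let $Y$ be the set of these variables. The number of ways to complete the assignment is $k!\,l!$ times the number of $k$-edge matchings of $H-Y$.

We count matchings by a generating polynomial in $\lambda$, which is a product over the four paths. An intact path contributes $u=1+2\lambda$. A path missing one leaf contributes $1+\lambda$. A path missing its centre, or missing two vertices, contributes $1$.

Let $d\ne d'$. Each of the four sets defining $A$ and $A'$ has one centre and two leaves. Thus the counts agree when $T$ contains at most one of $W(d),W(d')$. If it contains both, we sum over the pairs $(z,z')\in U\times U'$ with $z\ne z'$. There are eight pairs for each formula:

| Type of pair | Polynomial | Pairs for $A$ | Pairs for $A'$ |
|---|---|---|---|
| two centres | $u^2$ | none | $m_3m_2$ |
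| centre and leaf, different paths | $(1+\lambda)u^2$ | $m_1e'_2,\ m_1e_4,\ e_2m_1,\ e_3m_1$ | $e_1m_2,\ m_3e_1$ |
| two leaves, different paths | $(1+\lambda)^2u^2$ | $e_2e_4,\ e_3e'_2,\ e_3e_4$ | $e_1e_3,\ e_2e_1,\ e_2e_3$ |
| same path | $u^3$ | $e_2e'_2$ | $e_2m_2,\ m_3e_3$ |

The two sums differ by $u^2\bigl(-1+2(1+\lambda)-u\bigr)=0$. This proves item 1.

Let $d=d'$. If $W(d)\notin T$, both polynomials are $u^4$. Otherwise $d$ is taken by the unique vertex of $U\cap U'$, which is $m_1$ for $A$ and $e_1$ for $A'$. The polynomials are then $u^3$ and $(1+\lambda)u^3$. The second dominates the first coefficientwise, and their coefficients of $\lambda$ are $6$ and $7$. This proves items 2 and 3. ∎

**Lemma 10.** *From a circuit $C$ one can compute in polynomial time Boolean CQ$^\neq$s $P,Q$, with equally many relational atom occurrences, such that $P\approx Q$ if and only if $C$ is balanced.*

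*Proof.* Let $C$ have $g$ gates and output wire $o$.

*Step 1: encoding the circuit.* The *outer variables* are three variables $t_0,t_1,t_2$, required by disequations to be distinct, and a collection of disjoint *triples* of further variables. Indices of the $t_i$ are taken modulo 3. An assignment to the outer variables is *regular* if every triple takes the three values of $t_0,t_1,t_2$ in some order. In this step we consider only regular assignments.

For each wire $w$, introduce a triple $(w^0,w^1,w^2)$ and the disequations $w^i\ne t_{i+2}$. There are exactly two possibilities for this triple: $w^i=t_{i+b_w}$ for all $i$, with $b_w\in\{0,1\}$. We regard $b_w$ as the bit carried by $w$. The tuple $(t_0,t_1,t_2)$ itself represents the constant bit $0$.

For three represented bits $p,q,r$, we impose the not-all-equal constraint $\mathrm{NAE}(p,q,r)$ by a new triple $(h,h',h'')$ and the disequations $h\ne p^0$, $h\ne q^1$, $h\ne r^2$. The residues $b_p$, $1+b_q$, $2+b_r$ are all distinct if the three bits are equal, and take exactly two values otherwise. So the new triple has no assignment in the first case, and two in the second.

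For each gate $w$ with inputs $w_1,w_2$, impose

$$\mathrm{NAE}(w_1,w_2,w),\qquad\mathrm{NAE}(w_1,0,w),\qquad\mathrm{NAE}(w_2,0,w).$$

Together these say that $b_w$ is the NAND of $b_{w_1}$ and $b_{w_2}$.

Finally, write $c_0$ for $o^0$, and add a triple whose first variable $c'_0$ satisfies $c'_0\ne c_0$ and $c'_0\ne t_2$. This triple has two assignments. The pair $(c_0,c'_0)$ equals $(t_0,t_1)$ if $b_o=0$, and $(t_1,t_0)$ if $b_o=1$.

Thus, for fixed distinct values of the $t_i$, each input of $C$ corresponds to exactly $2^{3g+1}$ regular assignments that satisfy these disequations.

*Step 2: the queries.* Number the pairs $(\tau,i)$, where $\tau$ is a triple and $i\in\{0,1,2\}$, by $j=1,\dots,n$. For the $j$th pair, let $A_j(c,f)$ be $\bigwedge_{x\in\tau}A(x,t_i)$ with every atom $W(z)$ replaced by $W(c,f,z)$. Define $A'_j(c,f)$ from $A'$ in the same way. Take new variables $c_j,c'_j$ for $1\le j\le n$, and put

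$$\Lambda_j=A_j(c_{j-1},c_j)\wedge A_j(c'_{j-1},c'_j)\wedge A'_j(c_{j-1},c'_j)\wedge A'_j(c'_{j-1},c_j)\wedge c_j\ne c'_j.$$

The value of $\Lambda_j$ does not change if we exchange $c_{j-1}$ with $c'_{j-1}$ and, simultaneously, $c_j$ with $c'_j$.

Let $\Phi$ be the conjunction of all $\Lambda_j$, the disequations of Step 1, an atom $K(t_0,t_1,t_2)$, and an atom $V(x)$ for each variable $x$ of a triple. Let $P$ and $Q$ be the existential closures of

$$\Phi\wedge O(c_n)\qquad\text{and}\qquad\Phi\wedge O(c'_n).$$

Both queries are safe and have polynomial size.

*Step 3: their difference.* Fix an $\mathbb N$-instance, and an assignment $v$ to the outer variables that satisfies the disequations of Step 1. Let $\delta(v)$ be the total contribution of its extensions to $P$, minus their total contribution to $Q$.

Suppose that $v$ is not regular. Then some triple $\tau$ omits some value $v(t_i)$. Let $j$ be the number of $(\tau,i)$. By Lemma 9(1), $A_j(c,f)$ and $A'_j(c,f)$ have equal values for all values of $c,f$. So $\Lambda_j$ is also invariant under exchanging $c_j$ with $c'_j$ alone. Exchanging $c_k$ with $c'_k$ for all $k\ge j$ therefore preserves the value of every $\Lambda_k$, and it exchanges $O(c_n)$ with $O(c'_n)$. Hence $\delta(v)=0$.

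Suppose that $v$ is regular, and let $\vec d=(v(t_0),v(t_1),v(t_2))$. The product of the $V$-atoms, and the values of $A_j(c,f)$ and $A'_j(c,f)$ for given values of $c,f$, are symmetric in the variables of each triple. So they depend on $v$ only through $\vec d$. Thus $\delta(v)$ is given by an expression in $\vec d$ and the values of $(c_0,c'_0)$.

Let $\Delta(\vec d)$ be the value of this expression at $(c_0,c'_0)=(d_0,d_1)$. Exchanging $c_k$ with $c'_k$ for all $k\ge0$ shows that its value at $(d_1,d_0)$ is $-\Delta(\vec d)$. By Step 1,

$$[\![P]\!]-[\![Q]\!]=2^{3g+1}\bigl(|C^{-1}(0)|-|C^{-1}(1)|\bigr)\sum_{\vec d}\Delta(\vec d),\tag{4}$$

where $\vec d$ ranges over the triples of distinct elements. If $C$ is balanced, then (4) vanishes on every $\mathbb N$-instance, and $P\approx Q$ by Lemma 3.

*Step 4: a separating instance.* Let $Y$ be a set of twelve elements disjoint from $\{0,1,2\}$. Give value $1$ to the following facts, and $0$ to all others:

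- $K(0,1,2)$, $V(0)$, $V(1)$, $V(2)$ and $O(0)$;
- $W(0,0,z)$ and $W(1,1,z)$ for $z\in Y$;
- $W(0,1,z)$ and $W(1,0,z)$ for $z\in Y\cup\{0,1,2\}$.

Only $\vec d=(0,1,2)$ contributes to (4), and in a non-zero contribution every pair $(c_j,c'_j)$ is $(0,1)$ or $(1,0)$.

Let $c,f\in\{0,1\}$. If $c=f$, then Lemma 9 shows that $A_j(c,f)$ and $A'_j(c,f)$ have a common value $\gamma_j>0$. If $c\ne f$, their values $\alpha_j$ and $\alpha'_j$ satisfy $0<\alpha_j<\alpha'_j$. Indeed, all three factors are positive, two of them agree, and the factor for the variable of $\tau$ that has the value of $t_i$ is strictly smaller in $A_j$.

So $\Lambda_j$ has value $\gamma_j^2(\alpha'_j)^2$ if $(c_j,c'_j)$ equals $(c_{j-1},c'_{j-1})$, and value $\gamma_j^2\alpha_j^2$ if the pair is reversed. Starting from $(0,1)$, the query $P$ counts the sequences with an even number of reversals, and $Q$ counts those with an odd number. Therefore

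$$\Delta(0,1,2)=\prod_{j=1}^n\gamma_j^2\bigl((\alpha'_j)^2-\alpha_j^2\bigr)>0.$$

If $C$ is not balanced, then (4) is non-zero on this instance, so $P\not\approx Q$. ∎

*Proof of Theorem 8.* Hardness follows from Lemmas 10 and 4. Membership follows from Proposition 16 below. ∎

## 4 Unions of conjunctive queries (UCQs)

Because Lemma 7 uses only one disequation per query, it also settles the case with no negative information.

**Theorem 11.** *Under each counting semantics, containment of UCQs is $\mathrm{coNP}^{\mathrm{PP}}$-complete. Hardness holds when both queries are unions of two Boolean CQs over one binary relation with no repeated atoms.*

*Proof.* Membership follows from Theorem 1. For hardness, take $P,Q$ from Lemma 7. Let $P^\circ$ be $P$ without its disequation, and let $P^=$ be $P^\circ$ with the two variables of that disequation identified. Define $Q^\circ$ and $Q^=$ likewise. For every $T$,

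$$[T]P=[T]P^\circ-[T]P^=,\qquad[T]Q=[T]Q^\circ-[T]Q^=.$$

Hence $P\preceq Q$ if and only if $P^\circ\cup Q^=\preceq Q^\circ\cup P^=$. These four CQs have equally many atom occurrences, so Lemma 4 applies. ∎

The next proposition shows that Theorem 5 needs a disequation on both sides, and Theorem 11 a union on both sides, unless $\mathrm{coNP}^{\mathrm{PP}}=\mathrm{NP}$. Its proof uses the containment mappings of [9].

**Proposition 12.** *Over $\mathbb N[X]$ and $\mathrm{Trio}(X)$, containment of a CQ$^\neq$ in a UCQ is in NP. So is containment of a UCQ in a CQ$^\neq$.*

*Proof.* Let $P$ be a CQ$^\neq$ and $Q$ a UCQ. Regard the variables of $P$ as domain elements, and let $T$ be its multiset of relational atoms. We claim that containment holds exactly when some disjunct of $Q$ has a head-preserving map $h$ to the variables of $P$ whose image

- equals $T$, in the case of $\mathbb N[X]$;
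- contains $T$ as a multiset and has the same underlying set, in the case of $\mathrm{Trio}(X)$.

Such a map can be guessed and checked in polynomial time.

Over $\mathbb N[X]$, necessity follows from Lemma 3, since the identity assignment of $P$ is proper and has image $T$. Over $\mathrm{Trio}(X)$, annotate each fact of $T$ with a sum of fresh tokens, one per occurrence. The product of all the tokens occurs in the value of $P$ at its own head. It must then occur in the value of $Q$, and an assignment producing it is the required $h$.

Conversely, such a map $h$ is onto the variables of $P$ by safety, so $v\mapsto v\circ h$ is injective. Over $\mathbb N[X]$, the assignments $v$ and $v\circ h$ make the same contribution whenever $v$ is proper. Over $\mathrm{Trio}(X)$, the second contributes at least as much as the first. This is because every element $s$ is a sum of idempotent monomials, so that $s\le s^2$. The claim follows.

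Now let $P$ be a UCQ and $Q$ a CQ$^\neq$. On the one-element instance with all annotations $1$, the value of $P$ is its number of disjuncts. The value of $Q$ is $0$ if it has a disequation, and $1$ otherwise. So containment fails unless both queries are CQs, and that case is covered above. ∎

## 5 Unions of conjunctive queries with disequations and negated atoms (UCQ$^\neq$Ns)

### 5.1 Containment of UCQ$^\neq$Ns

**Theorem 13.** *Containment of UCQ$^\neq$s over $\mathbb N[X]$ and $\mathrm{Trio}(X)$ is $\mathrm{coNP}^{\mathrm{PP}}$-complete. So is containment of UCQNs, of CQ$^\neq$Ns, and of UCQ$^\neq$Ns under pt interpretations over $\mathbb N[X,\overline X]$ and $\mathrm{Trio}(X,\overline X)$.*

*Proof.* Membership is Theorem 1. Each class contains the CQ$^\neq$s or the UCQs, so hardness follows from Theorem 5 or Theorem 11. ∎

### 5.2 Equivalence of UCQ$^\neq$Ns

Throughout this subsection, fix a counting semantics or bag semantics. For instances over $\mathbb N[X]$ and $\mathrm{Trio}(X)$, queries are understood to have no negated atoms.

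**Theorem 14.** *Under the fixed semantics, the following statements hold.*

1. *Equivalence of (U)CQ$^\neq$s and of (U)CQ$^\neq$Ns is $\mathrm{C_=P}$-complete.*
2. *For each fixed $k\ge0$, equivalence of UCQ$^\neq$Ns with at most $k$ disequations per disjunct is GI-complete. In particular, equivalence of UCQNs is GI-complete.*

The *signature* of a proper assignment with head value $\vec d$ and image $T$ is the pair $(\vec d,T)$, with two exceptions:

- over $\mathrm{Trio}(X,\overline X)$, we replace $T$ by its underlying set;
- under bag semantics, the assignment has no signature if $T$ contains a fact and its negation.

Let $\nu_Q(\sigma)$ be the number of pairs consisting of a disjunct of $Q$ and a proper assignment with signature $\sigma$. The next lemma is a variant of the counting criteria in [1].

**Lemma 15.** *Two queries $P,Q$ are equivalent if and only if $\nu_P=\nu_Q$.*

*Proof.* For instances over $\mathbb N[X]$ and $\mathrm{Trio}(X)$, this is Lemma 3.

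In the other cases, sufficiency follows from (1). Over $\mathrm{Trio}(X,\overline X)$, we use that every value of a pt interpretation is multiplicatively idempotent. Under bag semantics, we use that the values of a fact and of its negation have product $0$.

For necessity, consider a signature $\sigma=(\vec d,T)$ realized by one of the queries, and take the elements occurring in $T$ as the domain. By safety, each of them occurs in a positive literal of $T$.

In the two pt cases, give all literals distinct tokens of the appropriate polarity, no two of them complementary. Then $\nu_P(\sigma)$ and $\nu_Q(\sigma)$ are the coefficients of the same monomial in the two query values, so they are equal.

Under bag semantics, extend the underlying set of $T$ to a set containing exactly one of each fact and its negation. Give its members arbitrary positive integer values, and give all other literals the value $0$. Every such interpretation is md. The two query values are thus polynomials that agree at all positive integer arguments, so they have the same coefficients. In particular $\nu_P(\sigma)=\nu_Q(\sigma)$. ∎

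**Proposition 16.** *Equivalence of UCQ$^\neq$Ns is in $\mathrm{C_=P}$.*

*Proof.* Let $n$ be the largest number of variables in a disjunct of $P$ or $Q$. By renaming elements, it suffices to compare $\nu_P$ and $\nu_Q$ on the signatures over $\{1,\dots,n\}$. They agree there if and only if

$$\sum_\sigma\bigl(\nu_P(\sigma)-\nu_Q(\sigma)\bigr)^2=\sum_\sigma\nu_P(\sigma)^2+\sum_\sigma\nu_Q(\sigma)^2-2\sum_\sigma\nu_P(\sigma)\nu_Q(\sigma)$$

is zero. Each sum on the right counts the choices of two disjuncts and two proper assignments into $\{1,\dots,n\}$ with a common signature. Such a choice has polynomial size and can be checked in polynomial time. So each sum is a $\#\mathrm P$ function of $(P,Q)$, and the whole expression is in GapP. ∎

*Proof of Theorem 14.* Item 1 follows from Proposition 16 and Lemmas 10 and 4.

For item 2, we reduce to the isomorphism argument known for positive queries [4, 9]. Let $R$ be a disjunct with set of disequations $D$. For $F\subseteq D$, let $R/F$ be obtained by deleting all disequations and identifying the two variables of each member of $F$. Inclusion–exclusion gives

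$$\nu_R=\sum_{F\subseteq D}(-1)^{|F|}\,\nu_{R/F},$$

a sum of at most $2^k$ terms. Expand both sides of the equation $\nu_P=\nu_Q$ in this way, and move each negative term to the other side. We obtain two lists of CQNs.

Over $\mathrm{Trio}(X,\overline X)$, remove repetitions of literals from each query. Under bag semantics, remove the queries that contain an atom and its negation. Neither step changes any signature count.

We claim that the two lists have the same signature counts exactly when their members can be paired by isomorphisms. Here an isomorphism is a bijection of variables that preserves the head and the multiset of literals. Such a pairing clearly suffices.

Conversely, suppose that the counts agree, and cancel isomorphic pairs from opposite lists for as long as possible. If anything remains, choose a remaining query $R$ with the largest number of variables. The signature of its identity assignment is also realized by an assignment $h$ of a remaining query $R'$ from the other list. The map $h$ is onto the variables of $R$, so it is a bijection by the choice of $R$. It is then an isomorphism, a contradiction.

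To test for a pairing, encode each query as a connected coloured graph. Take a root joined to one vertex per variable, one per literal occurrence, and one for the head. Colour these vertices by their role, relation symbol and polarity. Join each literal vertex, and the head vertex, to its $i$th argument through a new vertex of colour $i$. The lists can be paired if and only if the disjoint unions of their graphs are isomorphic. Since coloured graph isomorphism reduces to GI, this proves membership.

For hardness, encode a graph by a Boolean CQ with a unary atom for each vertex and a binary atom for each orientation of each edge. By the claim, two such queries are equivalent exactly when the graphs are isomorphic. ∎

## 6 Concluding remarks

Every $\mathrm{coNP}^{\mathrm{PP}}$, $\mathrm{coNP}^{\#\mathrm P}$ or PSPACE upper bound in the tables of [1] is now replaced by a completeness result. Under the counting semantics, the two problems depend on disequations very differently. One disequation per query gives containment its full complexity, while equivalence remains GI-complete for any fixed number.

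We leave two questions.

1. Our lower bounds use a binary relation. What is the complexity over $\mathbb N[X]$ for a fixed schema of unary relations, when atoms may be repeated?
2. Which structural restrictions on the queries put UCQ containment over $\mathbb N[X]$ in the polynomial hierarchy?

## A Omitted Proof from § 2.4

*Proof of Lemma 4.* Let the relation symbols be $R_1,\dots,R_m$, with arities $k_1,\dots,k_m\ge1$, and put $\ell=2+\max(m,k_1,\dots,k_m)$. Write $z\to z'$ for the atom $E(z,z')$. Let $D_i(x_1,\dots,x_{k_i})$ be the CQ with bound variables $z_1,\dots,z_\ell,w_1,\dots,w_{k_i}$ and atoms

$$z_j\to z_{j+1}\ \ (j<\ell),\qquad z_1\to z_{i+2},\qquad z_j\to w_j,\ \ z_\ell\to w_j,\ \ w_j\to x_j\ \ (j\le k_i).$$

Obtain $\widehat P$ and $\widehat Q$ by replacing every atom occurrence $R_i(\vec x)$ with a fresh copy of $D_i(\vec x)$. Item 1 holds by construction.

*Suppose that $P\preceq Q$.* Given an $\mathbb N[X]$-instance $\mathbf J$ over $E$, define an instance $\mathbf I$ by $R_i^{\mathbf I}=[\![D_i]\!]^{\mathbf J}$. By distributivity and (1),

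$$[\![\widehat P]\!]^{\mathbf J}=[\![P]\!]^{\mathbf I}\le[\![Q]\!]^{\mathbf I}=[\![\widehat Q]\!]^{\mathbf J}.$$

So $\widehat P\preceq\widehat Q$ by Lemma 3. By (1), containment holds under every counting semantics and under bag semantics.

*Suppose that $[T]P>[T]Q$ for some $T$.* Build a digraph containing one copy of $D_i(\vec d)$ for each occurrence of a fact $R_i(\vec d)$ in $T$, with new vertices for the bound variables. Annotate its edges with distinct tokens to obtain an instance $\mathbf J$. For an occurrence $\omega$ in $T$, let $M_\omega$ be the product of the tokens in its copy.

We claim that every homomorphism from $D_i$ to this digraph is the natural map onto a copy of $D_i$. The elements of $T$ are sinks, and within a copy the edges between the $z_j$ increase the index. So every directed walk on $\ell+2$ vertices begins with the vertices $z_1,\dots,z_\ell$ of one copy. Hence a homomorphism sends each $z_j$ to the corresponding vertex of a single copy, say a copy of $D_{i'}$. The edge $z_1\to z_{i+2}$ forces $i'=i$. The only common out-neighbour of $z_j$ and $z_\ell$ is $w_j$, and $w_j$ has only one out-neighbour. This determines the rest of the map and proves the claim.

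Thus $[\![D_i]\!]^{\mathbf J}(\vec d)$ is the sum of the $M_\omega$ over the occurrences $\omega$ of $R_i(\vec d)$ in $T$. A term of $[\![\widehat P]\!]^{\mathbf J}$ is therefore given by a disjunct of $P$, a proper assignment, and a choice, for each atom occurrence, of an occurrence in $T$ of the fact to which it is sent.

The monomials $M_\omega$ have disjoint non-empty sets of tokens. Such a term therefore equals $M=\prod_\omega M_\omega$ over $\mathbb N[X]$ exactly when the choice is a bijection onto the occurrences in $T$, and over $\mathrm{Trio}(X)$ exactly when it is a surjection. Since $[T]P>0$, every disjunct of $P$ and $Q$ has exactly $|T|$ atom occurrences, so these conditions coincide.

Let $c$ be the product of the factorials of the multiplicities in $T$. Over both semirings, the coefficient of $M$ is $c\cdot[T]P$ in $[\![\widehat P]\!]^{\mathbf J}$ and $c\cdot[T]Q$ in $[\![\widehat Q]\!]^{\mathbf J}$. So $\mathbf J$ refutes containment over $\mathbb N[X]$ and $\mathrm{Trio}(X)$. Giving every negated fact the value $0$ extends $\mathbf J$ to a pt interpretation, which refutes containment under the other two counting semantics. This proves item 2.

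The construction is symmetric in $P$ and $Q$, so item 3 follows for the counting semantics. For queries without negated atoms, bag equivalence is equivalence on $\mathbb N$-instances, because every such instance extends to an md interpretation. By Lemma 3, it coincides with equivalence over $\mathbb N[X]$. This completes the proof of item 3. ∎
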